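# The Exact Price of Privacy for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy learns from the responses of its users, and its later actions can reveal them. We determine the least regret that differential privacy (DP) permits, including the constant in front of $\log T$. This constant was known for Bernoulli arms under pure DP. We obtain it for general rewards, for structured models, and for every $\delta=T^{-s+o(1)}$. The lower bound holds in every model. One policy attains it at all instances that meet a regularity condition, which we verify for exponential families, bounded and heavy-tailed rewards, and Gaussian linear bandits. Approximate DP gains nothing over pure DP when $s\ge1$, and it costs nothing when $s=0$. In between, the timing of exploration matters, and for exponential families the constant is affine in $s$. On some models, privacy rules out logarithmic regret exactly when $s>0$. The main tool is a resampling inequality that runs backward in time and charges only for the entries that the policy reads.

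**Keywords:** differential privacy, stochastic bandits, instance-optimal regret, Graves–Lai bound, resampling

## 1 Introduction

Without privacy, the optimal regret of a stochastic bandit is known to first order. Lai and Robbins (1985) found it for one-parameter families, and Burnetas and Katehakis (1996) treated more general rewards. Graves and Lai (1997) treated structured models, in which one action carries information about another. In each case the regret is $(c+o(1))\log T$, where $c$ is the value of a linear program in Kullback–Leibler divergences.

Private bandits were introduced by Mishra and Thakurta (2015). For bounded rewards and pure DP, Shariff and Sheffet (2018) and Sajed and Sheffet (2019) found the order of the regret. Azize et al. (2025) found the constant for Bernoulli arms.

Two gaps remained. The first is the constant for other rewards and for structured models. A noisy sample mean is the right statistic for Bernoulli arms, but it can discard most of the information in other rewards. The second is approximate DP, for which Azize and Basu (2024) posed regret lower bounds as an open problem. Both gaps belong to one question:

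> *What is the Graves–Lai constant of an $(\varepsilon,\delta)$-private policy?*

Our answer builds on an idea of Li, Han, Jiang and Gao (2026), who study private language generation. They resample a data set one entry at a time and show that a private algorithm reacts only weakly to a small change of mass, even if the support changes. They pair this obstacle with mechanisms that convert a margin, counted in samples, into an error exponent. We develop sequential forms of both arguments, and the two forms give the same constant.

### 1.1 Main results

Fix $\varepsilon>0$, and let $\delta=T^{-s+o(1)}$; pure DP has $s=\infty$. Let $c_\infty$ be the non-private Graves–Lai constant. Let $c_\varepsilon$ be the value of the same program with $\mathrm{KL}$ replaced by
$$D_\varepsilon(\nu,\nu')=\inf_M\big\{\varepsilon\,\mathrm{TV}(\nu,M)+\mathrm{KL}(M\|\nu')\big\}.$$
Table 1 lists the optimal constants.

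**Table 1.** The optimal value of $\lim R_T/\log T$. The first three rows concern regular instances (Definition 4.1).

| Model | $s=0$ | $0<s<1$ | $s\ge1$, including pure DP |
|---|---|---|---|
| Any structured model | $c_\infty$ | $c_{\varepsilon,s}$ (Definition 3.1) | $c_\varepsilon$ |
| Exponential family | $c_\infty$ | $s\,c_\varepsilon+(1-s)\,c_\infty$ | $\sum_a\Delta_a/D_\varepsilon(P_a,P_{a^\star})$ |
| All laws on $[0,1]$ | $c_\infty$ | $c_{\varepsilon,s}$ | Corollary 3.4 |
| Tail model (Theorem 5.3) | $0$ | $\infty$ | $\infty$ |

We prove four results.

- **An optimal policy (Section 4).** In every model, one private policy has regret at most $(c_{\varepsilon,s}+o(1))\log T$ at all regular instances. Under pure DP it does not need to know $T$.
- **A matching lower bound (Section 5).** No consistent private policy does better, at any instance with a unique optimal action.
- **Closed forms (Section 3).** We evaluate the constant for exponential families at every $s$, and for bounded rewards at $s\ge1$. In the second case it can be smaller than the Bernoulli constant by an unbounded factor.
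- **Loss of the logarithmic rate (Section 5).** There is a model on which private regret $O(\log T)$ is possible if and only if $s=0$.

**What we borrow and what we add.** The entry-by-entry resampling argument and the hard family of Theorem 5.3 are adapted from Li et al. (2026). The divergence $D_\varepsilon$, and the passage through an intermediate law $M$, come from Azize et al. (2025). The outline "estimate, test, commit" follows the non-private policy of Dong and Ma (2023). We add the backward resampling inequality, the program over exploration schedules that defines $c_{\varepsilon,s}$, and a staged test that attains it.

**Why the threshold is $\delta=1/T$.** A policy needs about $\log T$ units of evidence for the action that it exploits. If it explores at a random time in a window of $1/\delta$ rounds, then each user is exposed with probability $\delta$, and no noise is needed. But the policy must fill the rest of the window with its favorite action. It can afford this only if that action is wrong with probability about $\delta$ or less. So it must buy the first $\log(1/\delta)$ units of evidence at the private price. When $\delta\le1/T$, these are all the units it needs.

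### 1.2 Related work

**Private bandits.** Azize and Basu (2022) prove pure-DP lower bounds for general arms and for linear bandits, without sharp constants. The closest work is Azize et al. (2025). For Bernoulli arms and $\delta=0$, they prove the bound $c_\varepsilon$ and match it within any factor larger than one. Chen et al. (2026) obtain sharp results for fixed-budget identification with Bernoulli arms, and they list other rewards as future work. We know of no earlier matching constants for structured models or for polynomially small $\delta$.

**Private tests.** Clipped likelihood ratios go back to Huber (1965), and Canonne et al. (2019) use them for private testing. Jacobsen et al. (2026) find the optimal rate of private e-values for two simple hypotheses. We do not claim Lemma 2.2 as new. Our test combines the method of types with distance-based mechanisms (Dwork and Lei, 2009; Asi and Duchi, 2020). Its random exploration times are a form of privacy amplification (Balle et al., 2020). Couplings are a standard route to private lower bounds (Karwa and Vadhan, 2018; Acharya et al., 2021).

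**Non-private optimal policies.** Honda and Takemura (2010) treat bounded rewards. Lattimore and Szepesvári (2017) treat linear bandits, and Combes et al. (2017) treat a broad class of structures.

## 2 Setup and three main lemmas

**Notation.** We write $x_+=\max\{x,0\}$ and $\operatorname{sig}(x)=1/(1+e^{-x})$. We use the conventions $0\cdot\infty=0$ and $\inf\varnothing=\infty$.

**The task.** There are $K\ge2$ actions. An observation is a point of $\mathcal Y=\mathbb R^d$. Its first coordinate is the reward, and the others carry side information. An *instance* $P=(P_1,\dots,P_K)$ gives the law of the observation for each action, with a finite mean reward $\mu_a(P)$. The gaps are $\Delta_a(P)=\max_b\mu_b(P)-\mu_a(P)$. A *model* $\mathcal M$ is a known set of instances.

A *table* $z$ has $T$ rows, one per user, and entries $z_{t,a}\in\mathcal Y$. In round $t$, a policy chooses $A_t$ and reads only $z_{t,A_t}$. The policy may be randomized and may depend on $T$. Under $P$, the entries are independent with $z_{t,a}\sim P_a$, and the regret is
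$$R_T(P)=\mathbb E\sum_{t\le T}\Delta_{A_t}(P).$$
A policy is *consistent* if $R_T(P)\le T^{o(1)}$ for every $P\in\mathcal M$.

**Definition 2.1 (Differential privacy).** A policy is *$(\varepsilon,\delta)$-DP* if $\Pr_z[E]\le e^\varepsilon\Pr_{z'}[E]+\delta$ for every set $E$ of action sequences and all tables $z,z'$ that differ in one row.

Azize and Basu (2024) call this notion table DP. Throughout, $\varepsilon\in(0,\infty)$ is fixed, $\delta=\delta_T\in[0,1)$, and we assume that the limit
$$s=\lim_{T\to\infty}\frac{\log(1/\delta_T)}{\log T}\in[0,\infty]$$
exists. We put $\bar s=\min\{s,1\}$ and $D_\infty=\mathrm{KL}$.

The first lemma describes the evidence in one private observation.

**Lemma 2.2 (Private divergence).** Let $\nu,\nu',\nu''$ be distributions, and let $\tau=\mathrm{TV}(\nu,\nu')$.

(a) The infimum that defines $D_\varepsilon$ is attained, and
$$D_\varepsilon(\nu,\nu')=\max\big\{\mathbb E_\nu f-\log\mathbb E_{\nu'}e^f:\ \sup f-\inf f\le\varepsilon\big\}.$$
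One maximizer is the log-likelihood ratio of $\nu$ to $\nu'$, clipped to an interval of length $\varepsilon$.

(b) $\min\{\varepsilon\tau/2,\tau^2/2\}\le D_\varepsilon(\nu,\nu')\le\min\{\varepsilon\tau,\mathrm{KL}(\nu\|\nu')\}$.

(c) $|D_\varepsilon(\nu,\nu')-D_\varepsilon(\nu,\nu'')|\le\log\big(1+(e^\varepsilon-1)\mathrm{TV}(\nu',\nu'')\big)$.

*Proof.* (a) For every $M$ and every allowed $f$, we have $\mathbb E_\nu f-\mathbb E_Mf\le\varepsilon\mathrm{TV}(\nu,M)$ and $\mathbb E_Mf-\log\mathbb E_{\nu'}e^f\le\mathrm{KL}(M\|\nu')$. It suffices to find one pair that makes both inequalities tight.

Let $g_c$ be the likelihood ratio clipped to $[c,ce^\varepsilon]$. The mean $\mathbb E_{\nu'}g_c$ is continuous in $c$. It is at most $1$ at $c=e^{-\varepsilon}$ and at least $1$ at $c=1$. Choose $c$ with mean $1$, and put $dM=g_c\,d\nu'$ and $f=\log g_c$. The second inequality is then tight. So is the first, because $\nu-M$ is positive only where $g_c=ce^\varepsilon$ and negative only where $g_c=c$.

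(b) For the upper bound, take $M=\nu'$ or $M=\nu$. For the lower bound, every $M$ is at distance at least $\tau/2$ from $\nu$ or from $\nu'$. In the second case apply Pinsker's inequality.

(c) For allowed $f$, the oscillation of $e^f$ is at most $(e^\varepsilon-1)\inf e^f$. Hence $\mathbb E_{\nu''}e^f\le(1+(e^\varepsilon-1)\mathrm{TV}(\nu',\nu''))\,\mathbb E_{\nu'}e^f$. Now use (a) and symmetry. ∎

The estimate in (c) is one step of the resampling inequality of Li et al. (2026). Applied to a whole table, their inequality pays for all $T$ rows, although a good policy reads a suboptimal column only about $\log T$ times. The second lemma pays the factor $e^\varepsilon$ only for changed entries that are read.

**Lemma 2.3 (Backward resampling inequality).** Consider an $(\varepsilon,\delta)$-DP policy and two tables $z,z'$. For an action sequence, let $I_t=\mathbf 1\{z_{t,A_t}\ne z'_{t,A_t}\}$. Let $E$ be a set of action sequences on which $\sum_{u\ge t}I_u\le k_t$ for every $t$. Then
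$$\Pr_z[E]\le e^{\varepsilon k_1}\Pr_{z'}[E]+\delta\sum_{t:\,z_t\ne z'_t}e^{\varepsilon k_t}.$$

*Proof.* Let $z^t$ take its rows before $t$ from $z$ and its other rows from $z'$. Put
$$\Psi_t=\mathbb E_{z^t}\Big[\mathbf 1_E\exp\Big(\varepsilon\sum_{u\ge t}I_u\Big)\Big].$$
Then $\Psi_{T+1}=\Pr_z[E]$ and $\Psi_1\le e^{\varepsilon k_1}\Pr_{z'}[E]$. If $z_t=z'_t$, then $\Psi_{t+1}=\Psi_t$.

Otherwise, let $g=\mathbf 1_E\exp(\varepsilon\sum_{u>t}I_u)$, so that $0\le g\le e^{\varepsilon k_t}$. Along an action sequence with $I_t=0$, the policy reads the same entries from $z^t$ and from $z^{t+1}$. So this sequence has the same probability on both tables, and
$$\mathbb E_{z^{t+1}}[g(1-I_t)]=\mathbb E_{z^t}[g(1-I_t)].$$
The two tables differ in one row. Applying privacy to the level sets of $gI_t$ gives
$$\mathbb E_{z^{t+1}}[gI_t]\le e^\varepsilon\,\mathbb E_{z^t}[gI_t]+\delta e^{\varepsilon k_t}.$$
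The sum of the two displays is $\Psi_{t+1}\le\Psi_t+\delta e^{\varepsilon k_t}$. Sum over $t$. ∎

The order of the replacements matters. Late rows are numerous, so we replace them first, while the multiplier of $\delta$ is still small. If about $T^u$ rows precede a given time, the changes read after that time may cost up to $(s-u)\log T$. The next definition records such budgets.

**Definition 2.4 (Plans and evidence).** A *plan* with $J$ stages is a tuple $\eta=(\eta^1,\dots,\eta^J)$ of vectors in $[0,\infty)^K$. Its *cost* is $\operatorname{cost}_P(\eta)=\sum_{i,a}\eta^i_a\Delta_a(P)$.

Fix instances $P,Q$, budgets $b_1\ge\dots\ge b_J\ge0$, and $j\le J$. For a family $(M^i_a)_{i\le j,\,a\le K}$ of distributions, put
$$x_i=\varepsilon\sum_a\eta^i_a\mathrm{TV}(P_a,M^i_a),\qquad h_i=\sum_a\eta^i_a\mathrm{KL}(M^i_a\|Q_a).$$
The family is *admissible* if $x_i+\dots+x_j\le b_i$ for all $i\le j$. Its *total* is $\sum_{i\le j}(x_i+h_i)$. The *evidence* $\Phi_j(\eta,b;P,Q)$ is the infimum of the total over admissible families.

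**The staged test.** Fix an instance $\widehat P$ on a finite set $\mathcal Z$, a plan $\eta$, budgets $b$, and numbers $L,r>0$ such that every $\eta^i_aL$ is an integer. Stage $j$ draws $\eta^j_aL$ observations from each action $a$, with empirical law $\widehat M^j_a$. It computes
$$X_j=\varepsilon L\sum_a\eta^j_a\,\mathrm{TV}(\widehat P_a,\widehat M^j_a).$$
One observation changes $X_j$ by at most $\varepsilon$. The stage *passes* if both of the following hold:

- an independent *coin* with success probability $\operatorname{sig}(r-X_j)$ succeeds;
- the *cut-offs* $X_i+\dots+X_j\le b_iL$ hold for all $i\le j$.

The test stops at its first failure. The third lemma shows that the test collects the evidence of Definition 2.4 against every $Q$ at once.

**Lemma 2.5 (Testing with a margin).** Let the observations come from an instance $Q$ on $\mathcal Z$, and let $\eta^i_aL\le n$ for all $i,a$. The first $j$ stages pass with probability at most
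$$(n+1)^{jK|\mathcal Z|}\exp\big(jr-L\,\Phi_j(\eta,b;\widehat P,Q)\big).$$

*Proof.* There are at most $(n+1)^{jK|\mathcal Z|}$ families of empirical laws. Each occurs with probability at most $\exp(-L\sum_ih_i)$, by fact (F1) of Appendix A. Since $X_i=Lx_i$, a family that meets the cut-offs is admissible. Since $\operatorname{sig}(x)\le e^x$, its coins all succeed with probability at most $\exp(jr-L\sum_ix_i)$. ∎

## 3 The private Graves–Lai constant

Let $P$ have a unique optimal action $a^\star$, with mean $\mu^\star$. Define
$$\mathrm{Bad}(a)=\{Q\in\mathcal M:\Delta_a(Q)>0\},\qquad\mathrm{Alt}(P)=\{Q\in\mathrm{Bad}(a^\star):Q_{a^\star}=P_{a^\star}\}.$$
The basic program is
$$c_\varepsilon(P)=\inf\Big\{\sum_a\eta_a\Delta_a(P):\ \eta\in[0,\infty)^K,\ \ \sum_a\eta_aD_\varepsilon(P_a,Q_a)\ge1\ \text{ for all }Q\in\mathrm{Alt}(P)\Big\}.$$
The same formula defines $c_\infty(P)$, and $c_\infty\le c_\varepsilon$ by Lemma 2.2(b).

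For approximate DP we must also say when the exploration takes place. Stage $i$ of a plan stands for the rounds between $T^{(i-1)/J}$ and $T^{i/J}$.

**Definition 3.1 (The constant).** For $\sigma\in(-\infty,\infty]$, take the budgets $b_i=(\sigma-i/J)_+$. A plan with $J$ stages is *$\sigma$-feasible* if
$$\Phi_j(\eta,b;P,Q)\ge j/J\qquad\text{for all }j\le J\text{ and all }Q\in\mathrm{Alt}(P).$$
Let $V_J(\sigma)$ be the infimum of $\operatorname{cost}_P$ over these plans, and put
$$c_{\varepsilon,s}(P)=\sup\{V_J(\sigma):\ J\ge1,\ \sigma<s\}.$$

The entries $\eta^i_{a^\star}$ play no role here. They cost nothing, and the choice $M^i_{a^\star}=P_{a^\star}$ removes them from the evidence.

**Proposition 3.2 (Dependence on $\delta$).**

(a) $V_J(\sigma)\le c_\varepsilon$ and $V_J(\sigma+1/J)\le V_J(\sigma)+c_\varepsilon/J$.

(b) $\max\{c_\infty,\bar s\,c_\varepsilon\}\le c_{\varepsilon,s}\le\bar s\,c_\varepsilon+(1-\bar s)\,c_\infty$.

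In particular, $c_{\varepsilon,0}=c_\infty$, and $c_{\varepsilon,s}=c_\varepsilon$ for every $s\ge1$.

Appendix B proves this proposition and the next two corollaries.

A model is *unstructured* if $d=1$ and each arm ranges freely over a family $\mathcal F$. Every alternative then has an arm with mean above $\mu^\star$, and changing one arm suffices. So the basic program separates:
$$c_\varepsilon(P)=\sum_{a\ne a^\star}\frac{\Delta_a}{\mathcal K_\varepsilon(P_a,\mu^\star)},\qquad\mathcal K_\varepsilon(\nu,\mu)=\inf\{D_\varepsilon(\nu,\nu'):\nu'\in\mathcal F\text{ has mean above }\mu\}.\tag{1}$$

An *exponential family* consists of the laws $\nu_\theta(dy)=e^{\theta y-\varphi(\theta)}\rho(dy)$. We require that $\rho$ is not concentrated at one point, and that $\theta$ ranges over the whole natural parameter set, which is open. Bernoulli, Poisson, exponential, and fixed-variance Gaussian laws are examples.

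**Corollary 3.3 (Exponential families).** For the unstructured model of an exponential family,
$$c_{\varepsilon,s}(P)=\sum_{a\ne a^\star}\Delta_a\left(\frac{\bar s}{D_\varepsilon(P_a,P_{a^\star})}+\frac{1-\bar s}{\mathrm{KL}(P_a\|P_{a^\star})}\right).$$

**Corollary 3.4 (Bounded rewards).** If $\mathcal F$ consists of all laws on $[0,1]$ and $0<\mu<1$, then
$$\mathcal K_\varepsilon(\nu,\mu)=\sup_{0\le\lambda<1/(1-\mu)}\mathbb E_{Y\sim\nu}\log\min\big\{1+\lambda(\mu-Y),\ e^\varepsilon\big(1-\lambda(1-\mu)\big)\big\}.$$

Without the second term of the minimum, this is the formula of Honda and Takemura (2010). Privacy caps the payoff $1+\lambda(\mu-Y)$ at $e^\varepsilon$ times its value at the reward $1$. The cap applies even if that reward never occurs.

**Example 3.5 (Bernoulli rounding is far from optimal).** Let $\nu$ be the point mass at $1-2\gamma$, and let $\mu=1-\gamma$. Corollary 3.4 gives $\mathcal K_\varepsilon(\nu,\mu)=\log\frac2{1+e^{-\varepsilon}}$ for every $\gamma\in(0,1/2)$. Two Bernoulli laws with these means have $D_\varepsilon\le\varepsilon\gamma$. So a policy that rounds rewards to bits and runs an optimal Bernoulli policy loses a factor of order $1/\gamma$.

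## 4 An optimal private policy

The program of Section 3 looks only at alternatives that agree with $P$ exactly on $a^\star$. A policy must also reject those that nearly agree. The next condition says that they are no harder to reject. Closures and weak limits are taken among laws on the compact space $\overline{\mathcal Y}=[-\infty,\infty]^d$.

**Definition 4.1 (Regular instance).** An instance $P\in\mathcal M$ with a unique optimal action is *regular* if $P\notin\overline{\mathrm{Bad}(a^\star)}$ and the following holds. For every $Q\in\overline{\mathrm{Bad}(a^\star)}$ with $Q_{a^\star}=P_{a^\star}$, there is a sequence $Q^n\in\mathrm{Alt}(P)$ such that, for every $a\ne a^\star$ and every law $M$, some laws $M^n$ satisfy
$$\limsup_n\mathrm{TV}(P_a,M^n)\le\mathrm{TV}(P_a,M),\qquad\limsup_n\mathrm{KL}(M^n\|Q^n_a)\le\mathrm{KL}(M\|Q_a),$$
with $M^n=P_a$ if $M=P_a$.

**Proposition 4.2 (Standard models are regular).** An instance with a unique optimal action is regular in each of the following cases.

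(a) The model is finite.

(b) The model is convex and closed, its rewards are uniformly integrable, and no $a\ne a^\star$ has $\max\{\mu_a(Q):Q\in\mathcal M,\ Q_{a^\star}=P_{a^\star}\}$ exactly equal to $\mu^\star$.

(c) The model is the unstructured model of an exponential family.

(d) The model is a Gaussian linear bandit: $P_a=\mathcal N(\langle v_a,\theta\rangle,1)$, with known $v_a\in\mathbb R^p$ and arbitrary $\theta\in\mathbb R^p$.

Case (b) covers all laws on $[0,1]$ when $\mu^\star<1$. It also covers all laws with $\mathbb E|Y|^q\le B$, for $q>1$, when $\mu^\star<B^{1/q}$.

**The algorithm.** Choose integers $m=m(T)\to\infty$ with $m\le\log\log T$. Let $L$ be the least multiple of $m$ with $L\ge\log T$, and let $r=L^{9/10}$. The policy clips each coordinate of each observation to $[-m,m]$ and rounds it down to a multiple of $1/m$. We write $\mathcal Z_m$ for the resulting grid and $Q^{(m)}$ for the rounded version of $Q$. A plan with $J$ stages will use the budgets
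$$\beta_i=\Big(\frac{\log(1/\delta)}L-\frac{i-1}J\Big)_++\frac1m,$$
which are infinite if $\delta=0$.

> **Algorithm 1.** Make at most $L^2$ attempts of the following form.
>
> 1. **Propose.** Play each action $n_0=\lceil\sqrt L\rceil$ times; we call these rounds the *pilot*. Add independent Laplace noise of scale $2/\varepsilon$ to the count of each grid point under each action. Let $\widehat P_a$ be an empirical law of size $n_0$ whose counts are closest in $\ell_1$ to the noisy counts. Let $\widehat a$ be optimal for $\widehat P$.
> 2. **Plan.** Consider the plans with $J\le m$ stages and entries in $\{0,1/m,\dots,m^5\}$. Call a plan *safe* if $\Phi_j(\eta,\beta;\widehat P,Q^{(m)})\ge j/J+1/m$ for all $j\le J$ and all $Q\in\mathrm{Bad}(\widehat a)$ with $\Delta_{\widehat a}(Q^{(m)})\ge1/m$. Choose a safe plan that minimizes $\operatorname{cost}_{\widehat P}$.
> 3. **Test.** Run the staged test with $\widehat P,\eta,\beta,L,r$. To draw one observation in stage $j$, reserve the next $w_j=\lceil e^{(j-1)L/J}\rceil$ rounds. Play the required action in one uniformly random round of this block, the *probe*. In the other rounds, play $\widehat a$ and ignore the observations.
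> 4. **Commit.** If all stages pass, play $\widehat a$ until the end. Otherwise start a new attempt.
>
> If every attempt fails, play action $1$ until the end. In all cases, stop after round $T$.

Lemmas C.1 and C.2 need $T$ to exceed a threshold that does not depend on the instance. Below it, the policy always plays action $1$.

**Theorem 4.3 (Upper bound).** In every model, Algorithm 1 has the following properties.

(a) It is $(\varepsilon,\delta_T)$-DP.

(b) At every $P\in\mathcal M$, its regret is $O(m^6\log T)$. In particular, it is consistent.

(c) At every regular $P$, it has $\limsup_TR_T(P)/\log T\le c_{\varepsilon,s}(P)$.

*Proof sketch.* Each row enters at most one noisy histogram or one coin, and this costs $\varepsilon$. A row can also flip a cut-off. For that to matter, the row must be a probe and several unlikely coins must succeed. The budgets make the product of these probabilities smaller than $\delta$.

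By Lemma 2.5, a wrong proposal survives stage $j$ with probability well below $e^{-jL/J}$, which pays for the next stage. So the probes account for almost all the regret. A compactness argument shows that a slight enlargement of a nearly optimal plan is safe. The full argument is in Appendix C. ∎

**Proposition 4.4 (Unknown horizon).** In every model, there is one consistent policy that does not depend on $T$, is $\varepsilon$-DP at every horizon, and has $\limsup_TR_T(P)/\log T\le c_\varepsilon(P)$ at every regular $P$.

## 5 Lower bounds

The lower bound moves from $P$ to an alternative $Q$ in two steps. Resampling leads from $P$ to the intermediate laws, and a change of measure leads from there to $Q$. No regularity is needed.

**Theorem 5.1 (Lower bound).** In every model, every consistent $(\varepsilon,\delta_T)$-DP policy satisfies
$$\liminf_{T\to\infty}\frac{R_T(P)}{\log T}\ge c_{\varepsilon,s}(P)$$
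at every $P\in\mathcal M$ with a unique optimal action.

*Proof.* Fix $J$, a real $\sigma<s$, and $v<V_J(\sigma)$. Let $t_0=0$ and $t_i=\lfloor T^{i/J}\rfloor$. Let $N^i_a$ count the plays of $a$ in *period* $i$, which consists of the rounds in $(t_{i-1},t_i]$. Since $R_T(P)=\mathbb E\operatorname{cost}_P(N)$, it suffices to show that $\Pr_P[\operatorname{cost}_P(N)\le v\log T]\to0$.

*Reduction to one plan.* We ignore the entries of $a^\star$. Take any plan of cost at most $v$, and round each entry up to a positive multiple of a small constant. All gaps are positive, so this produces finitely many plans. If the constant is small enough, each of them has cost below $V_J(\sigma)$, and hence is not $\sigma$-feasible.

Fix one such plan $\eta$. There are $j\le J$, $Q\in\mathrm{Alt}(P)$, and an admissible family $(M^i_a)$ with total
$$\phi=\sum_{i\le j}(x_i+h_i)<j/J.$$
The entries of $\eta$ are positive, so every $\mathrm{KL}(M^i_a\|Q_a)$ is finite. We take $M^i_{a^\star}=P_{a^\star}=Q_{a^\star}$. By a union bound, it suffices to show that $\Pr_P[E]\to0$, where
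$$E=\{N^i_a\le\eta^i_a\log T\ \text{ for all }i\le j\text{ and }a\ne a^\star\}.$$
Choose $\gamma>0$ with $\sigma+\gamma<s$ and $\phi+2\gamma<j/J$.

*The two tables.* Draw the pairs $(Z_{t,a},Z'_{t,a})$ independently. In a period $i\le j$, use a maximal coupling of $P_a$ and $M^i_a$. In later rounds, let $Z_{t,a}=Z'_{t,a}\sim P_a$. Put
$$k_t=(x_i+\dots+x_j+\gamma)\,\frac{\log T}\varepsilon\quad\text{for }t\text{ in period }i\le j,$$
and $k_t=0$ later. For an action sequence, define $I_t$ as in Lemma 2.3, and let
$$\Lambda=\sum_{i\le j}\ \sum_{t_{i-1}<t\le t_i}\log\frac{dM^i_{A_t}}{dQ_{A_t}}(Z'_{t,A_t}).$$
Given the tables, let $E'$ be the set of sequences in $E$ that satisfy
$$\sum_{u\ge t}I_u\le k_t\ \text{ for all }t,\qquad\Lambda\le\Big(\sum_ih_i+\gamma\Big)\log T.$$

Run the policy on $Z$. The action $A_t$ is independent of row $t$ of both tables. So the pairs met at successive plays of $a$ in period $i$ form an initial segment of an i.i.d. sequence. Their contributions to $\sum I_t$ and to $\Lambda$ have means $\mathrm{TV}(P_a,M^i_a)$ and $\mathrm{KL}(M^i_a\|Q_a)$. On $E$, there are at most $\eta^i_a\log T$ of them for $a\ne a^\star$, and plays of $a^\star$ contribute nothing. The maximal law of large numbers (F3) gives $\Pr_Z[E\setminus E']\to0$.

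*Resampling.* Apply Lemma 2.3 to $E'$ for each pair of tables, and average. The rows of period $i$ can differ only if $x_i>0$. In that case admissibility gives $x_i+\dots+x_j\le\sigma-i/J$. The period has at most $T^{i/J}$ rows, so
$$\Pr_Z[E']\le T^{\sum_ix_i+\gamma}\Pr_{Z'}[E']+J\delta_TT^{\sigma+\gamma}.$$
The last term tends to $0$ because $\sigma+\gamma<s$.

*Change of measure.* On $Z'$, the history of the first $t_j$ rounds has density $e^\Lambda$ with respect to its law under $Q$. The event $E$ depends only on this history. Therefore
$$\Pr_{Z'}[E']\le T^{\sum_ih_i+\gamma}\Pr_Q[E].$$

*Consistency.* On $E$, the policy plays $a^\star$ at least $t_j-O(\log T)$ times. This action is suboptimal under $Q$, so Markov's inequality gives $\Pr_Q[E]\le T^{-j/J+o(1)}$. Altogether,
$$\Pr_P[E]\le T^{\phi+2\gamma-j/J+o(1)}+o(1)\to0.\qquad∎$$

Theorems 4.3 and 5.1 together answer the question of the introduction.

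**Corollary 5.2 (The exact price).** At every regular instance, the optimal regret of consistent $(\varepsilon,\delta_T)$-DP policies is $(c_{\varepsilon,s}(P)+o(1))\log T$. One policy attains it at all regular instances.

**Beyond regular instances.** Privacy can also change the order of the regret. In the *tail model*, arm $1$ always pays $3$. Arm $2$ has either the law $\nu(k)=2^{-k}$ on $\{1,2,\dots\}$, or one of the laws $\nu_\ell$ with $\ell\ge1$. The law $\nu_\ell$ moves the mass $2^{-\ell}$ that $\nu$ puts above $\ell$ to the point $2^{\ell+2}$. Thus $\nu$ has mean $2$, and every $\nu_\ell$ has mean above $4$.

**Theorem 5.3 (Loss of logarithmic regret).** In the tail model:

(a) if $s=0$, some $(\varepsilon,\delta_T)$-DP policy has regret $o(\log T)$ at every instance;

(b) if $s>0$, every consistent $(\varepsilon,\delta_T)$-DP policy has $R_T/\log T\to\infty$ at $\nu$;

(c) for every $\omega(T)\to\infty$, some $\varepsilon$-DP policy has regret $O(\omega(T)\log T)$ at every instance.

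*Proof.* (a) Let $H=1+\log(1/\delta_T)$ and $n=\lceil\sqrt{H\log T}\rceil$, so that $H=o(n)$ and $n=o(\log T)$. Choose integers $f\to\infty$ with $2^f=o(n/H)$.

Play arm $2$ in blocks of $n$ rounds. After each block, let $N$ count its odd rewards above $f$. If $N=0$, continue. If $N\ge1$, switch permanently to arm $1$ with probability $\operatorname{sig}(\varepsilon(N-1)-H)$.

A row affects one decision. Between $N=0$ and $N=1$, the law of that decision changes by at most $e^{-H}\le\delta_T$. Between other consecutive values, it changes by a factor of at most $e^\varepsilon$. So the policy is private.

Under $\nu_\ell$ with $\ell\le f$, we always have $N=0$, and the regret is zero. Under $\nu$, the count $N$ is binomial with mean at least $n2^{-f-2}$, which is much larger than $H$. Each block then ends in a switch with probability $1-o(1)$, and the regret is $O(n)$.

(b) Lemma 2.2(b) gives $D_\varepsilon(\nu,\nu_\ell)\le\varepsilon2^{-\ell}$, so $c_\varepsilon=\infty$. Apply Proposition 3.2(b) and Theorem 5.1.

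(c) Apply Theorem 4.3(b) with $m^6\le\omega(T)$. ∎

For $\delta=0$, part (b) is also implied by the total-variation bound of Azize and Basu (2022). The new point is the threshold in $\delta$. It parallels the threshold $\log(1/\delta)=o(n)$ that Li et al. (2026) find for generation from $n$ samples.

## 6 Discussion

A private policy can be misled in two ways. Its data can be atypical, which costs a KL divergence. Or its noise can hide the remaining discrepancy, which costs $\varepsilon$ per observation that would have to change. The divergence $D_\varepsilon$ is the cheapest combination of the two.

The parameter $\delta$ caps the second cost, and the cap falls with time because late exploration is easier to hide. For $\delta\le1/T$, the cap never helps the policy. So, in the range of $\delta$ that is usually considered meaningful, approximate and pure DP have the same first-order regret.

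**Limits.** The action set is finite, $\varepsilon$ is fixed, and the sharp results assume a unique optimal action. The matching upper bound needs regularity, and Algorithm 1 uses the horizon to exploit $\delta>0$. The planning step need not be efficient, and the lower-order terms decay slowly. For $0<s<1$, the constant is given by a variational formula, which we solve explicitly only for exponential families.

## References

- J. Acharya, Z. Sun, H. Zhang (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- H. Asi, J. Duchi (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.
- A. Azize, D. Basu (2022). When privacy meets partial information: a refined analysis of differentially private bandits. *NeurIPS*.
- A. Azize, D. Basu (2024). Concentrated differential privacy for bandits. *SaTML*.
- A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu (2025). Optimal regret of bandits under differential privacy. *NeurIPS*.
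- B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, A. Thakurta (2020). Privacy amplification via random check-ins. *NeurIPS*.
- A. Burnetas, M. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
- C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
- K. Chen, J. Bian, Y. Wu, V. Y. F. Tan (2026). Asymptotically optimal best arm identification with fixed-budget under differential privacy. arXiv:2610.04600.
- R. Combes, S. Magureanu, A. Proutiere (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.
- T. Cover, J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- K. Dong, T. Ma (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
- P. Dupuis, R. Ellis (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.
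- C. Dwork, J. Lei (2009). Differential privacy and robust statistics. *STOC*.
- T. Graves, T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- J. Honda, A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- P. Huber (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*
- B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, A. Ramdas (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.
- V. Karwa, S. Vadhan (2018). Finite sample differentially private confidence intervals. *ITCS*.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- T. Lattimore, C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
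- X. Li, A. Han, J. Jiang, J. Gao (2026). On the price of privacy for language identification and generation. *NeurIPS*; arXiv:2604.07238.
- N. Mishra, A. Thakurta (2015). (Nearly) optimal differentially private stochastic multi-arm bandits. *UAI*.
- T. Sajed, O. Sheffet (2019). An optimal private stochastic-MAB algorithm based on optimal private stopping rule. *ICML*.
- R. Shariff, O. Sheffet (2018). Differentially private contextual linear bandits. *NeurIPS*.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.*

# Appendix

## A Roadmap and auxiliary results

Appendix B evaluates the constant. Appendix C analyzes the policies and verifies regularity. Besides the basic properties of KL, we rely on four standard facts.

**(F1) Types** (Cover and Thomas, 2006, Chapter 11). A sample of size $n$ from a law $\nu$ on a finite set $\mathcal Z$ has at most $(n+1)^{|\mathcal Z|}$ possible empirical laws. Each such law $M$ occurs with probability at most $e^{-n\mathrm{KL}(M\|\nu)}$.

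**(F2) Compactness.** The laws on a compact metric space form a weakly compact metrizable set. Both TV and KL are jointly lower semicontinuous on it (for KL, see Dupuis and Ellis, 1997, Section 1.4).

**(F3) Maximal law of large numbers.** If $S_k$ are the partial sums of i.i.d. integrable variables with mean $\mu\ge0$, then $\max_{k\le n}S_k/n\to\mu$ almost surely.

**(F4) Minimax** (Sion, 1958). Let $F(p,q)$ be continuous and convex in $p$ on a compact convex set, and continuous and concave in $q$ on a convex set. Then $\min_p\sup_qF=\sup_q\min_pF$.

## B Proofs for Section 3

The lower bounds on the constant rest on one observation. Up to time about $T^\sigma$, a feasible plan must meet the constraints of pure DP.

**Lemma B.1 (Early stages).** Let $\eta$ be $\sigma$-feasible, let $Q\in\mathrm{Alt}(P)$, and put $g_i=\sum_a\eta^i_aD_\varepsilon(P_a,Q_a)$. Then $g_1+\dots+g_j\ge j/J$ for every $j\le j^\star:=\min\{J,\lfloor\sigma J\rfloor-1\}$.

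*Proof.* Suppose that $j\le j^\star$ is the first violation. In every stage, let $M^i_a$ attain $D_\varepsilon(P_a,Q_a)$. Then $x_i\le x_i+h_i=g_i$. For $i\le j$, the minimality of $j$ gives
$$x_i+\dots+x_j\le g_i+\dots+g_j<\frac jJ-\frac{i-1}J\le\sigma-\frac iJ.$$
So the family is admissible, and its total is below $j/J$. This contradicts feasibility. ∎

**Proof of Proposition 3.2.** Let $\eta^\circ$ and $\eta^\bullet$ be feasible for the programs $c_\varepsilon$ and $c_\infty$. If a vector that we need does not exist, the corresponding bound is infinite and holds trivially.

(a) Let $k$ be the number of positive budgets. Use $\eta^\circ/J$ in the first $k$ stages and $\eta^\bullet/J$ in the others. Each stage then adds at least $1/J$ to the total of any admissible family. In the first $k$ stages, this follows from the definition of $D_\varepsilon$. In the others, the zero budget forces $M^i_a=P_a$ wherever $\eta^i_a>0$. Hence
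$$V_J(\sigma)\le\tfrac kJ\,c_\varepsilon+\big(1-\tfrac kJ\big)c_\infty\le c_\varepsilon.\tag{2}$$

Next, let $\eta$ be $\sigma$-feasible, and consider the plan $(\eta^\circ/J,\eta^1,\dots,\eta^{J-1})$ at the parameter $\sigma+1/J$. Each old stage keeps its old budget. The new first stage adds at least $1/J$ to every total, and stages $2,\dots,j$ add at least $(j-1)/J$. So the new plan is feasible, which gives the second inequality.

(b) If $\sigma<s$, then $k/J\le\bar s$, and (2) gives the upper bound. The family $M^i_a=P_a$ is always admissible, so $V_J(\sigma)\ge c_\infty$.

Finally, let $0<\sigma<s$, and let $J$ be so large that $j^\star\ge1$. By Lemma B.1, every $\sigma$-feasible plan yields a vector $(J/j^\star)(\eta^1+\dots+\eta^{j^\star})$ that is feasible for $c_\varepsilon$. So $V_J(\sigma)\ge(j^\star/J)\,c_\varepsilon$. Let $J\to\infty$ and then $\sigma\uparrow s$. ∎

**Proof of Corollary 3.3.** Write $P_a=\nu_{\theta_a}$ and $\theta^\star=\theta_{a^\star}$.

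*Upper bound.* Let $f$ be the clipped log-likelihood ratio that attains $D_\varepsilon(P_a,P_{a^\star})$. It is nonincreasing because $\theta_a<\theta^\star$. The family is stochastically increasing, so $\mathbb E_{\nu_\theta}e^f\le\mathbb E_{\nu_{\theta^\star}}e^f$ for $\theta>\theta^\star$. Lemma 2.2(a) gives $\mathcal K_\varepsilon(P_a,\mu^\star)\ge D_\varepsilon(P_a,P_{a^\star})$. The same inequality holds for KL, which increases in $\theta$ beyond $\theta_a$. Now use (1) and Proposition 3.2(b).

*Lower bound.* Fix $a\ne a^\star$, and let $Q$ differ from $P$ only in $Q_a=\nu_\theta$, with $\theta>\theta^\star$. Put $D=D_\varepsilon(P_a,Q_a)$ and $\kappa=\mathrm{KL}(P_a\|Q_a)$, and let $M$ attain $D$. Let $\eta$ be $\sigma$-feasible, and put $u=(j^\star)_+/J$. Choose $\lambda_i\in[0,1]$ with
$$\lambda_i\eta^i_a=\min\Big\{\eta^i_a,\ \Big(\frac uD-\sum_{l<i}\eta^l_a\Big)_+\Big\}.$$
Lemma B.1 gives $\sum_i\lambda_i\eta^i_a=u/D$. Take $M^i_a=\lambda_iM+(1-\lambda_i)P_a$, and leave the other arms at their laws under $P$. By Lemma B.1 again,
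$$x_i+\dots+x_J\le D\sum_{l\ge i}\lambda_l\eta^l_a=\Big(u-D\sum_{l<i}\eta^l_a\Big)_+\le\Big(u-\frac{i-1}J\Big)_+\le b_i.$$
So the family is admissible for $j=J$. By the convexity of KL, its total is at most $u+\kappa(\sum_i\eta^i_a-u/D)$. Feasibility makes this at least $1$, that is,
$$\sum_i\eta^i_a\ge\frac uD+\frac{1-u}\kappa.$$
Let $\theta\downarrow\theta^\star$. Then $\kappa\to\mathrm{KL}(P_a\|P_{a^\star})$, and $D\to D_\varepsilon(P_a,P_{a^\star})$ by Lemma 2.2(c). Multiply by $\Delta_a$ and sum over $a$. Finally, $u\to\bar s$ as $J\to\infty$ and $\sigma\uparrow s$. ∎

**Proof of Corollary 3.4.** Mixing in a little mass at $1$ raises the mean. So, by Lemma 2.2(c), we may take the infimum in (1) over the compact convex set $\mathcal Q$ of laws with mean at least $\mu$.

Let $g_\lambda(y)$ be the minimum in the statement. Its values lie in $[g_\lambda(1),e^\varepsilon g_\lambda(1)]$, and $\mathbb E_{\nu'}g_\lambda\le1$ for all $\nu'\in\mathcal Q$. Lemma 2.2(a) gives $\mathcal K_\varepsilon(\nu,\mu)\ge\mathbb E_\nu\log g_\lambda$.

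For the converse, $D_\varepsilon(\nu,\nu')$ is the supremum of $\mathbb E_\nu f-\mathbb E_{\nu'}e^f+1$ over continuous $f$ with oscillation at most $\varepsilon$. This follows from Lemma 2.2(a), by optimizing an additive constant and approximating in $L^1(\nu+\nu')$. By (F4) and $1-x\le-\log x$,
$$\mathcal K_\varepsilon(\nu,\mu)\le\sup_f\mathbb E_\nu\log g,\qquad\text{where }g=\frac{e^f}{\max_{\nu'\in\mathcal Q}\mathbb E_{\nu'}e^f}.$$
Fix $f$, and let $G(y)$ be the largest value of $\mathbb E_{\nu'}g$ over laws with mean at least $y$. Then $G$ is concave and nonincreasing, $g\le G$, and $G(\mu)=1$. A supporting line at $\mu$ gives $g(y)\le1+\lambda(\mu-y)$ for some $\lambda\ge0$. In particular, $0<g(1)\le1-\lambda(1-\mu)$. Since $g\le e^\varepsilon g(1)$, we get $g\le g_\lambda$. ∎

## C Proofs for Section 4

We have $m\le\log L$. So $|\mathcal Z_m|=(2m^2+1)^d$ and every fixed power of $m$ are $L^{o(1)}$, and $mr=o(L/m)$. By dominated convergence, $\mu_a(P^{(m)})\to\mu_a(P)$ for every instance $P$.

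**Lemma C.1 (A safe plan exists).** For large $m$, the one-stage plan with all entries $m^5$ is safe, whatever the pilot.

*Proof.* Let $\Delta_{\widehat a}(Q^{(m)})\ge1/m$. Since $\widehat a$ is optimal for $\widehat P$, some action $a$ has means under $\widehat P$ and $Q^{(m)}$ that differ by at least $1/(2m)$. Rounded rewards lie in $[-m,m]$, so $\mathrm{TV}(\widehat P_a,Q^{(m)}_a)\ge1/(4m^2)$. By Lemma 2.2(b), the evidence is at least $m^5\min\{\varepsilon/(8m^2),1/(32m^4)\}$, which exceeds $2$ for large $m$. ∎

**Lemma C.2 (Privacy).** For large $T$, Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* Let $z,z'$ differ in row $t$. The *transcript* consists of the noisy counts, the probe positions, and the outcomes of the stages. It determines the actions. We compare both runs with a *hybrid run*, which evaluates the cut-offs on $z$ and everything else on $z'$.

*From $z$ to the hybrid.* The density of a transcript is a product of factors for the noisy histograms, the probe positions, and the stage outcomes. For a fixed transcript, both runs have the same cut-offs, so at most one factor differs. If round $t$ is in a pilot, the counts change by at most $2$ in $\ell_1$, and the Laplace density changes by a factor of at most $e^\varepsilon$. If round $t$ is a probe, one $X_j$ changes by at most $\varepsilon$. Both $\log\operatorname{sig}$ and $\log(1-\operatorname{sig})$ are $1$-Lipschitz, so the factor is again at most $e^\varepsilon$. This proves the lemma for $\delta=0$, where there are no cut-offs.

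*From the hybrid to $z'$.* Use the same randomness in these two runs. Fix an attempt, and condition on the common history through its pilot. This fixes the plan and the blocks. Draw all probe positions of the attempt in advance.

The cut-offs can differ only if round $t$ is a probe. If its block belongs to stage $l$, this has probability $1/w_l$. Given the positions, the statistics $X_i$ on $z$ and $X'_i$ on $z'$ are fixed. Let $j\ge l$ be the first stage at which the cut-offs hold for one table and fail for the other. Then some $i\le l$ satisfies
$$X'_i+\dots+X'_j\ge\beta_iL-\varepsilon\ge\beta_lL-\varepsilon.$$
The runs separate in this attempt only if the coins of stages $1,\dots,j$ all succeed. This has probability at most $e^{mr+\varepsilon-\beta_lL}$. By the definitions of $\beta_l$ and $w_l$,
$$\frac{e^{mr+\varepsilon-\beta_lL}}{w_l}\le\delta\,e^{mr+\varepsilon-L/m}.$$
There are at most $L^2$ attempts. So for large $T$, the runs separate with probability at most $e^{-\varepsilon}\delta$. The two comparisons give $\Pr_z[E]\le e^\varepsilon\Pr_{z'}[E]+\delta$. ∎

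To bound the regret, we extend the table indefinitely, let every attempt finish, and count a commitment as $T$ rounds. This can only increase the regret. Call a pilot *accurate* if $\mathrm{TV}(\widehat P_a,P^{(m)}_a)\le L^{-1/5}$ for all $a$.

**Lemma C.3 (One attempt).** Fix $P\in\mathcal M$, and let $L$ be large.

(a) With probability at least $1-L^{-1/20+o(1)}$, the pilot is accurate and all stages pass.

(b) Given any pilot whose $\widehat a$ is suboptimal, the first $j$ stages pass with probability at most $e^{-jL/J-L/(2m)}$, for every $1\le j\le J$.

(c) The expected regret of the attempt is at most $L\,\mathbb E\operatorname{cost}_P(\eta)+o(L)$.

*Proof.* (a) The true empirical law is a candidate for $\widehat P_a$. So the counts of $\widehat P_a$ differ from the true counts, in $\ell_1$, by at most twice the norm of the noise. Hence
$$\mathbb E\,\mathrm{TV}(\widehat P_a,P^{(m)}_a)\le|\mathcal Z_m|\Big(\frac1{\sqrt{n_0}}+\frac2{\varepsilon n_0}\Big)=L^{-1/4+o(1)}.$$
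By Markov's inequality, the pilot is inaccurate with probability at most $L^{-1/20+o(1)}$.

Given an accurate pilot, a sample of size $n\le m^5L$ from action $a$ satisfies
$$\mathbb E\big[n\,\mathrm{TV}(\widehat P_a,\widehat M)\big]\le nL^{-1/5}+\sqrt{|\mathcal Z_m|\,n}.$$
So $\mathbb E\sum_jX_j\le L^{4/5+o(1)}$, and $\sum_jX_j\le r/2$ except with probability $L^{-1/10+o(1)}$. On this event all cut-offs hold, because $r\le L/m$. Each coin then fails with probability at most $e^{-r/2}$.

(b) For large $m$, every suboptimal action has gap at least $1/m$ under $P^{(m)}$. So the plan is safe against $P$ itself. Apply Lemma 2.5. Its two extra factors have logarithm at most $mK|\mathcal Z_m|\log(m^5L+1)+mr\le L/(2m)$.

(c) The pilot costs $O(\sqrt L)$, and the probes cost at most $L\operatorname{cost}_P(\eta)$. All other rounds play $\widehat a$, and they cost nothing if $\widehat a$ is optimal. Stage $1$ has no such rounds. Stage $j+1$ has at most $2Km^5Le^{jL/J}$ rounds, and the commitment after stage $J$ has $T\le e^L$. By (b), their expected cost is $O(m^6Le^{-L/(2m)})=o(1)$. ∎

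**Lemma C.4 (The plan is nearly optimal).** Let $P$ be regular, and fix $J$. For large $L$, every accurate pilot gives $\widehat a=a^\star$. Uniformly over accurate pilots, the chosen plan has $\operatorname{cost}_P\le V_J(s+1/J)+o(1)$.

*Proof.* The means of an accurate pilot converge uniformly to those of $P$. So $\widehat a=a^\star$ for large $L$, and $\operatorname{cost}_{\widehat P}=(1+o(1))\operatorname{cost}_P$ uniformly over plans. It remains to exhibit a cheap safe plan.

*The candidate.* Let $\eta$ be $(s+1/J)$-feasible, and fix $\gamma>0$. The budgets of this program are $b_i=(s-(i-1)/J)_+=\lim\beta_i$. For $a\ne a^\star$, round $(1+\gamma)\eta^i_a$ up to a multiple of $1/m$. Give $a^\star$ the entry $m$ in stage $1$ and $0$ afterward. The cost of this candidate tends to $(1+\gamma)\operatorname{cost}_P(\eta)$. We show that it is safe for all large $L$ and all accurate pilots, which proves the lemma.

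*A limit of violations.* Suppose otherwise. Along a sequence $L\to\infty$, there are accurate pilots, instances $Q\in\mathrm{Bad}(a^\star)$, and a fixed $j$, together with admissible families $(M^i_a)$ for the candidate whose totals are below $j/J+1/m$.

By (F2), we pass to a subsequence with $Q\to\overline Q$ and $M^i_a\to\overline M^i_a$. In a metric for $\overline{\mathcal Y}$, rounding moves all points by a uniformly vanishing amount. So also $Q^{(m)}\to\overline Q$ and $\widehat P\to P$.

The weight of $a^\star$ in stage $1$ tends to infinity, while the totals stay bounded. Lower semicontinuity gives $P_{a^\star}=\overline M^1_{a^\star}=\overline Q_{a^\star}$. Now discard the action $a^\star$, and reset $\overline M^i_a=P_a$ wherever $\eta^i_a=0$. Apply lower semicontinuity again and divide by $1+\gamma$. For the plan $\eta$ and the pair $(P,\overline Q)$, the limit family satisfies
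$$x_i+\dots+x_j\le\frac{b_i}{1+\gamma}\quad(i\le j),\qquad\sum_{i\le j}(x_i+h_i)\le\frac{j/J}{1+\gamma}.$$

*The contradiction.* By regularity, replace $\overline Q$ by $Q^n\in\mathrm{Alt}(P)$, and replace each $\overline M^i_a$ by its approximants. For large $n$, the total is below $j/J$, and every constraint with $b_i>0$ holds. If $b_i=0$, then $\overline M^l_a=P_a$ for all $l\ge i$. The approximants then equal $P_a$, and this constraint holds too. So $\eta$ is not feasible, a contradiction. ∎

**Proof of Theorem 4.3.** Part (a) is Lemma C.2.

The attempts are i.i.d., and each succeeds with probability $1-o(1)$ by Lemma C.3(a). So the expected number of attempts is $1+o(1)$. All of them fail with probability at most $2^{-L^2}=o(1/T)$. Wald's identity and Lemma C.3(c) give
$$R_T(P)\le(1+o(1))\,L\,\mathbb E\operatorname{cost}_P(\eta)+o(L).$$
Every plan considered has cost $O(m^6)$, which proves (b).

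For (c), inaccurate pilots contribute $O(m^6)L^{-1/20+o(1)}=o(1)$ to the expected cost. Lemma C.4 then gives $\limsup R_T/\log T\le V_J(s+1/J)$ for every $J$. If $s=\infty$, this bound is at most $c_\varepsilon=c_{\varepsilon,s}$. Otherwise Proposition 3.2(a) gives
$$V_J(s+1/J)\le V_J(s-1/J)+2c_\varepsilon/J\le c_{\varepsilon,s}+2c_\varepsilon/J.$$
Since $P\notin\overline{\mathrm{Bad}(a^\star)}$, the quantity $\max_a\mathrm{TV}(P_a,Q_a)$ is bounded away from zero on $\mathrm{Alt}(P)$. So $c_\varepsilon<\infty$ by Lemma 2.2(b). Let $J\to\infty$. ∎

**Proof of Proposition 4.4.** A *trial at level $\ell$* runs steps 1–3 of Algorithm 1 with $\delta=0$ and one-stage plans only. It uses $m=\lfloor\log\ell\rfloor$, and $L$ is $\ell$ rounded up to a multiple of $m$. The proofs of Lemmas C.1, C.3 and C.4 apply with $J=1$. For each instance and large $\ell$, they give three facts.

- The trial has expected regret at most $\ell^{1+o(1)}$, and at most $(c_\varepsilon+o(1))\ell$ at a regular instance.
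- It passes with a suboptimal proposal with probability at most $e^{-\ell-\sqrt\ell}$.
- Except with probability $\ell^{-1/20+o(1)}$, it passes and, at a regular instance, proposes $a^\star$.

*The policy.* Let $L_k=k^{30}$ and $\ell_k=L_k-L_{k-1}$. Run epochs $k=k_0,k_0+1,\dots$, where $k_0$ is large enough for Lemma C.1. Epoch $k$ starts with a trial at level $\ell_k$. If this trial passes with the action certified in epoch $k-1$, certify that action again. Otherwise run a second trial at level $L_k$, and certify its proposal if it passes. Play the certified action, if there is one, for $\lceil e^{L_k}\rceil$ rounds. The first comparison in the proof of Lemma C.2 shows that the policy is $\varepsilon$-DP.

*Wrong certificates.* Let $q_ke^{-L_k}$ be the probability that epoch $k$ certifies a suboptimal action. The second fact gives $q_k\le(q_{k-1}+1)e^{-\sqrt{\ell_k}}$ for large $k$. So $\sum_kq_k<\infty$, and certified actions contribute $O(1)$ to the regret.

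*The trials.* Let $P$ be regular. By the third fact, applied to epochs $k-1$ and $k$, the second trial of epoch $k$ is needed with probability at most $k^{-29/20+o(1)}$. It costs $O(L_k)=O(k\ell_k)$. So the trials of epoch $k$ cost at most $(c_\varepsilon+o(1))\ell_k$ in expectation.

Let $k(T)$ be the first $k$ with $L_k\ge\log T$, so that $L_{k(T)}=(1+o(1))\log T$. The trials up to this epoch cost at most $(c_\varepsilon+o(1))\log T$. Epoch $k(T)+i$ starts by round $T$ only if the preceding $i$ epochs certify nothing. This has probability at most $p_T^i$ with $p_T\to0$, so the later epochs cost $o(\log T)$. At any other instance, the same sums with the bound $\ell^{1+o(1)}$ give polylogarithmic regret. ∎

**Proof of Proposition 4.2.** Let $Q\in\overline{\mathrm{Bad}(a^\star)}$ with $Q_{a^\star}=P_{a^\star}$. In each case we construct the approximants and check that $Q\ne P$. The latter shows that $P\notin\overline{\mathrm{Bad}(a^\star)}$.

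(a) A finite set is closed, so $Q\in\mathrm{Alt}(P)$. Take $Q^n=Q$ and $M^n=M$.

(b) Uniform integrability makes the means continuous on the compact set $\mathcal M$. So some $a\ne a^\star$ has $\mu_a(Q)\ge\mu^\star$, and $Q\ne P$. By the hypothesis on the maximum, some $Q'\in\mathcal M$ has $Q'_{a^\star}=P_{a^\star}$ and $\mu_a(Q')>\mu^\star$. Take $Q^n=(1-\frac1n)Q+\frac1nQ'\in\mathrm{Alt}(P)$ and $M^n=M$. Each KL divergence grows by at most $-\log(1-\frac1n)$.

(c) and (d). Take a sequence in $\mathrm{Bad}(a^\star)$ that converges to $Q$. Along a subsequence, one fixed action $a'$ beats $a^\star$, and the natural parameter of each arm converges in the extended parameter interval.

At an end of this interval, the laws $\nu_\theta$ converge to a point mass at the corresponding end $y_0\in[-\infty,\infty]$ of the support. If $y_0$ is an atom of $\rho$, its mass tends to $1$. Since $P_{a^\star}$ is not a point mass, the parameter of $a^\star$ converges to its value $\theta^\star$ under $P$. The limiting parameter of $a'$ is at least $\theta^\star$, so $Q\ne P$.

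We now move the sequence into $\mathrm{Alt}(P)$ without changing its limit. In (c), reset the parameter of $a^\star$ to $\theta^\star$, and raise that of $a'$ to at least $\theta^\star+1/n$. In (d), the vector $v_{a'}$ is not a multiple of $v_{a^\star}$, since otherwise the mean of $a'$ would converge to $\mu_{a'}(P)<\mu^\star$. So a vanishing change of the parameter vector makes the mean of $a^\star$ equal to $\mu^\star$ and the mean of $a'$ larger. Call the resulting sequence $Q^n$.

It remains to choose $M^n$. Fix $a$, and write $Q^n_a=\nu_{\theta_n}$. If $\mathrm{KL}(M\|Q_a)=\infty$, take $M^n=M$. So assume that this divergence is finite.

If $\theta_n$ converges to an interior point $\theta$, then $\nu_\theta$ has an exponential moment, so $M$ has a finite mean. Hence
$$\mathrm{KL}(M\|\nu_{\theta_n})-\mathrm{KL}(M\|\nu_\theta)=(\theta-\theta_n)\,\mathbb E_MY+\varphi(\theta_n)-\varphi(\theta)\to0,$$
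and $M^n=M$ works.

Otherwise $M=Q_a$ is the point mass at $y_0$, which differs from $P_a$. Take $M^n=Q^n_a$, so that the KL term vanishes. If $y_0$ is not an atom of $\rho$, then $\mathrm{TV}(P_a,M)=1$, and the condition on TV is trivial. If it is an atom, then $M^n\to M$ in total variation. ∎
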